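# Bounded interaction in noisy neural network models of exchangeable sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloem-Reddy and Teh represented permutation-symmetric stochastic networks through the full empirical measure of the input, assuming in the equivariant case that the outputs are conditionally independent. We drop that assumption and ask how much the $n$ elements must interact. For networks with noisy layers, the answer does not depend on $n$. We prove two representation results, both in total variation on the entire sequence. The first is a finite de Finetti theorem for all $n$ coordinates: exchangeable sequences observed through a channel are close to mixtures of stratified samples with boundedly many strata if and only if the channel satisfies a Hilbert–Schmidt condition. The second shows that, on i.i.d. input, any equivariant network between two noisy layers is reproduced by one round of sum pooling, of which only boundedly many signs are kept.

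---

Let $\mathbf X_n=(X_1,\dots,X_n)$ be an exchangeable input with empirical measure $\mathbb M_{\mathbf X_n}=\sum_i\delta_{X_i}$. Bloem-Reddy and Teh [1] showed that an invariant output has the form $f(\eta,\mathbb M_{\mathbf X_n})$, where $\eta$ is independent noise. An equivariant output has the form $Y_i=g(\eta_i,X_i,\mathbb M_{\mathbf X_n})$, provided that the $Y_i$ are conditionally independent given $\mathbf X_n$.

That proviso typically fails for a deep stochastic network as a whole, because hidden noise is pooled and passed on. Moreover, the pooled statistic grows with $n$. For deterministic networks this is unavoidable: continuous sum pooling needs dimension $n$, even for approximation [18]. This leads to our question.

*How much must the elements interact to reproduce the joint output distribution of an arbitrary stochastic equivariant network?*

If the elements share only a latent variable, a network without input generates a mixture of i.i.d. sequences. Finite de Finetti theorems justify this for $o(\sqrt n)$ coordinates in general, and for $o(n)$ coordinates on a finite alphabet [5]. The closest work to ours is that of Han and Niles-Weed [8, 9], sharpened by Liang and Han [11]. They reach $o(n)$ coordinates for noisy sequences. For all $n$ coordinates they bound the divergence from an i.i.d. mixture by a constant, which is not small in general. The preprint of [8] suggests that noise acts like a bound on the alphabet, and leaves that connection open. We make it precise and determine exactly when it holds.

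For finite alphabets, structure theorems for the whole sequence follow from work on Poisson multinomial distributions [2, 3, 6], with bounds polynomial in the alphabet size. Our results hold on arbitrary standard Borel spaces, with no dimension or smoothness assumption.

Section 1 gives the definitions. Section 2 states the results and the architectures they suggest. The proofs are in Appendix A.

## 1 Preliminaries

All spaces are standard Borel. Distances between distributions are in total variation. The variables $\eta,\eta_1,\dots,\eta_n$ are independent, uniform on $[0,1]$, and independent of the input.

A *channel* is a Markov kernel $h\mapsto P_h$ into $\mathcal Y$, with range $\mathcal P=\{P_h\}$. Its *output* on a sequence $\mathbf H_n$ is the sequence $\mathbf Y_n$ of conditionally independent variables $Y_i\sim P_{H_i}$. We think of the channel as the last layer of a network.

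**Definition 1.** The **shuffle** of a list of probability measures is
$$\mathsf{Sh}(P_1,\dots,P_n)=\frac1{n!}\sum_{\pi\in\mathbb S_n}P_{\pi(1)}\otimes\cdots\otimes P_{\pi(n)} .$$
A distribution is **$m$-stratified** if it is the shuffle of a list with at most $m$ distinct members, which need not belong to $\mathcal P$.

Shuffles are called permutation mixtures in [8]. An exchangeable sequence is uniformly ordered given its empirical measure [1, Prop. 7]. Hence, if $\mathbf H_n$ is exchangeable, the law of $\mathbf Y_n$ given $\mathbb M_{\mathbf H_n}$ is a shuffle.

**Definition 2.** For a list $P_1,\dots,P_n$, put $s=\sum_jP_j$ and $p_j=dP_j/ds$. The **overlap matrix** [8] is $A_{jl}=\int p_jp_l\,ds$. It is positive semidefinite and doubly stochastic, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Set
$$\tau_r(\mathcal P)=\sup\sum_{k>r}\lambda_k^2,\qquad \kappa(\mathcal P)=\sup\operatorname{tr}A ,$$
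where the suprema are over finite lists from $\mathcal P$, with repetitions allowed.

Note that $\tau_r\le\kappa(\mathcal P)^2/r$. There are two convenient bounds on $\kappa(\mathcal P)$.

- If $P\le R$ for all $P\in\mathcal P$, where $R$ is a finite measure, then $\operatorname{tr}A\le\int\max_jp_j\,ds\le R(\mathcal Y)$.
- If
$$\int\frac{dP}{dP'}\,dP\le D\quad\text{for all }P,P'\in\mathcal P,\tag{1}$$
then $\operatorname{tr}A\le D$ by convexity. The Gaussian channel $\mathcal N(h,I)$ with $|h|\le a$ satisfies (1) with $D=e^{4a^2}$, in every dimension.

## 2 Main results

The first result characterizes the channels after which every exchangeable sequence has bounded complexity.

**Theorem 3** (Stratified representation). *For any channel, the following are equivalent.*

*(i) $\tau_r(\mathcal P)\to0$ as $r\to\infty$.*

*(ii) For each $\varepsilon>0$ there is an $m$ such that the shuffle of every finite list from $\mathcal P$ is within $\varepsilon$ of an $m$-stratified distribution.*

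*(iii) For each $\varepsilon>0$ there is an $m$ such that, for every $n$ and every exchangeable $\mathbf H_n$, the law of the output $\mathbf Y_n$ is within $\varepsilon$ of a mixture of $m$-stratified distributions.*

Compactness of $\mathcal P$ is not enough. Let $h=(h_t)_{t\ge1}$ with $h_t\in[b^t]$, and let the channel reveal $(t,h_t)$ with probability $2^{-t}$. Its range is compact in total variation. Here $A=\sum_t2^{-t}\Pi_t$, where $\Pi_t$ is a projection whose rank is the number of distinct values of $h_t$ in the list. So (i) holds for $b\le3$ and fails for $b\ge4$.

The second result concerns a network with input, viewed as a Markov chain
$$\mathbf X_n\to\tilde{\mathbf X}_n\to\mathbf H_n\to\mathbf Y_n .$$
We assume the following.

- (a) The pairs $(X_i,\tilde X_i)$ are i.i.d. Each has a square-integrable density with respect to the product of its marginals, and maximal correlation less than one.
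- (b) The conditional distribution of $\mathbf H_n$ given $\tilde{\mathbf X}_n$ is $\mathbb S_n$-equivariant.
- (c) $\mathbf Y_n$ is the output on $\mathbf H_n$ of a channel satisfying (1).

Condition (a) holds when Gaussian noise is added to bounded i.i.d. vectors. Condition (b) allows any depth, width, attention mechanism or within-layer dependence.

**Theorem 4** (Representation with boundedly many pooled bits). *Assume (a)–(c), and let $\varepsilon>0$. There is an $m$, depending only on $\varepsilon$, $D$ and the law of $(X_1,\tilde X_1)$, with the following property. There are measurable functions $f,g,\phi$ such that, with*
$$B=\operatorname{sign}\Big(\sum_{j=1}^n\phi(\eta,\eta_j,X_j)\Big)\in\{-1,1\}^m,$$
*the law of $(\mathbf X_n,\mathbb M_{\mathbf H_n},\mathbf Y_n)$ is within $\varepsilon$ of the law of*
$$\big(\mathbf X_n,\ f(\eta,B),\ (g(\eta,\eta_i,X_i,B))_{i\in[n]}\big).\tag{2}$$

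Thus $m$ bits replace the empirical measure in both representations of [1]. Every invariant output computed from $\mathbf H_n$ is covered, since $\mathbb M_{\mathbf H_n}$ itself is reproduced.

Finally, we quantify Theorem 3. From here on, $C$ and $c$ denote positive absolute constants.

**Proposition 5** (Number of strata). *Let $\kappa\ge2$ and $\varepsilon\le1/2$.*

*(i) If $\kappa(\mathcal P)\le\kappa$, then Theorem 3(ii) and (iii) hold with $m\le\kappa^C\varepsilon^{-2}\log^{11}(2/\varepsilon)$.*

*(ii) If Theorem 3(ii) holds with a given $m$ and $\varepsilon<c$ for all channels with $\kappa(\mathcal P)\le\kappa$, then $m\ge c\kappa^2\varepsilon^{-2}$.*

### 2.1 How to build a network with bounded interaction

Theorem 3 gives a generator. The shared noise $\eta$ selects $m$ distributions and $m$ group sizes. Each element draws an extra uniform variable, and the network pools $m-1$ order statistics of these variables. Comparison with the order statistics assigns element $i$ a stratum $c_i$, and the output is $g(\eta,\eta_i,c_i)$. The case $m=1$ is de Finetti's model, while $m=n$ gives every element its own query.

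This also removes conditional independence from [1, Thm. 4], up to error $\varepsilon$, when the last layer satisfies Theorem 3(i) and at most $q$ input values are repeated. First draw the empirical measure of the pairs $(X_i,H_i)$ with an invariant module. Given this measure and the input, the outputs on each set of tied inputs form an independent shuffle. Stratify each to accuracy $\varepsilon/q$.

The network in Theorem 4 proposes boundedly many candidate outputs, each generated element by element without pooling. The pooled signs select one candidate. Neither noisy layer can be omitted, as one sees by substituting each of the $2^m$ possible values of $B$ in (2).

- Without (c), the output could be a uniform permutation of $[n]$. The network (2) produces a permutation with probability at most $2^mn!/n^n$.
- Without input noise, take $X_i$ uniform on $[0,1]$, $H_i=(-1)^{\operatorname{rank}X_i}$ and a Gaussian channel. Then $\sum_iH_i\operatorname{sign}Y_i$ is of order $n$. For each substituted value of $B$ its second moment is $O(n)$, because $|\mathbb E[H_1H_2\mid X_1,X_2]|=\big|1-2|X_1-X_2|\big|^{n-2}$.

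As in [1], the functions are only measurable and may depend on $n$. The theorems bound the interaction between elements, and do not bound the cost of the elementwise maps.

## A Proofs of the main results

Call a list *$(K,\gamma)$-regular*, where $0<\gamma\le1$, if $\|A\|_{\rm HS}^2\le K$ and $\lambda_2\le1-\gamma$. The kernel $T=\sum_jp_j\otimes p_j$ acts on $L^2(s)$ and has the same nonzero eigenvalues as $A$. Norms in $L^2(s)$ and $L^2(s\otimes s)$ are written $\|\cdot\|_s$.

Sections A.1–A.3 show that $s$ and $T$ nearly determine a regular shuffle, once its few large members are fixed. Section A.4 splits any list into regular ones, and matches $s$ and $T$ using few strata.

### A.1 An algebra of symmetric statistics

Let $\bar P=s/n$. Let $\mathcal F_k$ be the space of symmetric functions in $L^2(\bar P^{\otimes k})$ that integrate to zero in each variable, with norm $\|\cdot\|$. The symmetrized tensor product makes $\bigoplus_k\mathcal F_k$ a commutative graded algebra, with $\|fg\|\le\|f\|\|g\|$ for homogeneous elements.

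For $f=\sum_kf_k$ of degree at most $N$, define
$$\mathsf U_Nf(y_1,\dots,y_N)=\sum_k\binom Nk^{-1}\sum_{|S|=k}f_k(y_S),\qquad |f|_N=\|\mathsf U_Nf\|_{L^1(\bar P^{\otimes N})}.$$
The terms $f_k(y_S)$ are orthogonal, and the symmetrization of $\mathsf U_Nf\otimes\mathsf U_{N'}g$ is $\mathsf U_{N+N'}(fg)$. Therefore
$$|f|_N\le\sum_k\binom Nk^{-1/2}\|f_k\|,\qquad |fg|_{N+N'}\le|f|_N\,|g|_{N'}.\tag{3}$$

Put $\psi_j=np_j-1\in\mathcal F_1$ and $F=\prod_j(1+\psi_j)$. Then $\mathsf U_nF$ is the density of the shuffle with respect to $\bar P^{\otimes n}$. This is the expansion used in [8]. We have $\sum_j\psi_j=0$, and the vectors $\psi_j/\sqrt n$ have Gram matrix $G=(A_{jl}-1/n)_{j,l}$.

The next lemma says that adding a few i.i.d. elements cannot hide a low-degree discrepancy. Its proof is a symmetrization argument of the kind used in [13].

**Lemma 6.** *If $\deg f\le d$ and $1\le N\le n/(4d^2)$, then $|f|_n\le2|f|_{n+N}$.*

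*Proof.* Consider the $L^1(\bar P^{\otimes n})$-valued polynomial
$$\Theta(t)=\sum_{k\le d}\binom tk\binom{n+N}k^{-1}\mathsf U_nf_k .$$
For $t\in\{0,\dots,n\}$, it is obtained from $\mathsf U_{n+N}f$ by integrating out all but $t$ variables and symmetrizing over $n$ variables. So $\|\Theta(t)\|_1\le|f|_{n+N}$ at these points.

Let $M$ be the maximum of $\|\Theta\|_1$ on $[0,n+N]$. Markov's inequality for polynomials, applied to each linear functional, gives $\|\Theta'\|_1\le2d^2M/(n+N)$. Every point of the interval is within $N$ of $\{0,\dots,n\}$. Hence $M\le|f|_{n+N}+M/2$. Finally, $\Theta(n+N)=\mathsf U_nf$. ∎

### A.2 Regular shuffles have low degree

**Lemma 7.** *For a $(K,\gamma)$-regular list and $0\le k\le n$,*
$$S_k:=\binom nk^{-1}\|F_k\|^2\le\exp(CK\gamma^{-4}-\gamma k/8).$$

The complex Gaussian representation and the AM–GM step below are from [8]. They give a bound in terms of the trace, so small degrees need a further argument.

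*Proof.* Let $t=1+\gamma/2$ and $\Sigma=tG$. Then $\|\Sigma\|_{\rm op}\le1-\gamma/2$ and $\log t\ge3\gamma/8$. Let $w=\Sigma^{1/2}g$, where $g$ has density proportional to $e^{-|g|^2}$ on $\mathbb C^n$. Then $\sum_jw_j=0$. The elementary symmetric polynomials $e_k(w)$ are orthogonal, and Wick's formula gives
$$\mathbb E|e_k(w)|^2=t^k\sum_{|S|=|S'|=k}\operatorname{per}G_{S,S'}=t^kS_k\,\frac{n!}{(n-k)!\,n^k}.\tag{4}$$

*Large degrees.* Let $z$ be an independent standard complex Gaussian. By (4) and AM–GM,
$$\sum_kt^kS_k=\frac{n^n}{n!}\,\mathbb E\prod_j\Big|\frac z{\sqrt n}+w_j\Big|^2\le\frac{\mathbb E(|z|^2+|w|^2)^n}{n!}\le\mathbb Ee^{|w|^2}=\frac1{\det(I-\Sigma)}.$$
Since $\operatorname{tr}G\le\sqrt{nK}$, this is at most $\exp(3\sqrt{nK}/\gamma)$. For $k\ge\gamma n/8$ the exponent is at most $\gamma k/4+72K\gamma^{-4}$, which proves the claim.

*Small degrees.* For $k<\gamma n/8$ we have $n^k(n-k)!/n!\le e^{\gamma k/7}$. So (4) gives $S_k\le e^{-\gamma k/8}\,\mathbb E\prod_j|1+w_j|^2$. It remains to bound this expectation.

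Put $t_0=1-\gamma/4$. Let $\ell$ equal $\log$ on $[t_0,\infty)$, continued below $t_0$ by its tangent line. For $v\in\mathbb C$ set
$$\Phi(v)=\ell(|1+v|^2)-2\operatorname{Re}v,\qquad\Psi(g)=\sum_j\Phi(w_j).$$
Then $\prod_j|1+w_j|^2\le e^{\Psi(g)}$.

The gradient of $\Phi$ is $(2/t_0)$-Lipschitz. Both $\Phi$ and $\nabla\Phi$ vanish at $0$ and are harmonic on $|v|<\gamma/8$, so their circular averages vanish there. Using $|\Phi(v)|\le2|v|^2$ and $|\nabla\Phi(v)|\le3|v|$ outside that disc, we obtain
$$\mathbb E\Phi(w_j)\le C\Sigma_{jj}^2/\gamma^2,\qquad|\mathbb E\nabla\Phi(w_j)|\le C\Sigma_{jj}/\gamma .$$
By Gaussian interpolation, $1$-Lipschitz functions of $w_j$ and of $w_l$ have covariance at most $|\Sigma_{jl}|$ in absolute value. Hence
$$\mathbb E|\nabla\Psi|^2=\sum_{j,l}\Sigma_{jl}\,\mathbb E\langle\nabla\Phi(w_j),\nabla\Phi(w_l)\rangle\le C\|\Sigma\|_{\rm HS}^2+\sum_j|\mathbb E\nabla\Phi(w_j)|^2\le CK/\gamma^2 .$$

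Talagrand's inequality [17] states that $W_2^2\le\mathrm{KL}$ relative to the law of $g$. Applying it to the law tilted by $e^\Psi$ gives
$$\log\mathbb Ee^{\Psi}\le\mathbb E\sup_y\big(\Psi(g+y)-|y|^2\big).$$
Since $\|\Sigma\|_{\rm op}/t_0\le1-\gamma/4$, we have
$$\Psi(g+y)\le\Psi(g)+\langle\nabla\Psi(g),y\rangle+(1-\gamma/4)|y|^2 .$$
Thus $\log\mathbb Ee^\Psi\le\mathbb E\Psi+\mathbb E|\nabla\Psi|^2/\gamma\le CK/\gamma^3$. ∎

### A.3 Comparison through two moments

For $0<\varepsilon\le1/2$ and suitable absolute constants $C_0,c_0$, put
$$d=\big\lceil C_0\big(K\gamma^{-5}+\gamma^{-1}\log(1/\varepsilon)\big)\big\rceil,\qquad\zeta=\zeta(K,\gamma,\varepsilon)=c_0\,\varepsilon\,d^{-5}.$$

**Proposition 8.** *Let $(P_j)$ and $(P'_j)$ be $(K,\gamma)$-regular lists with the same sum $s$. Suppose that $\|T-T'\|_s\le\zeta$, and that $\|p_j\|_s,\|p'_j\|_s\le\zeta$ whenever $P_j\ne P'_j$. Then their shuffles are within $\varepsilon$.*

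*Proof.* We may assume that the lists differ. Since $\|p_j\|_s^2\ge1/n$, this forces $n\ge\zeta^{-2}$. Put $N=\lfloor n/(16d^2)\rfloor$ and $x=\sqrt{d/N}$. Then $N\ge d$ and $16d^3\le nx^2\le32d^3$.

By Lemma 7, both lists satisfy $\sqrt{S_k}\le\beta_k:=\exp(CK\gamma^{-4}-\gamma k/16)$. The choice of $d$ gives $\sum_{k>d}\beta_k\le\varepsilon/8$.

As formal graded series, $F'-F=FQ$, where
$$Q=\exp\Big(\sum_{k\ge1}\frac{(-1)^{k-1}}k\Delta_k\Big)-1,\qquad\Delta_k=\sum_j(\psi_j'^{\,k}-\psi_j^k).$$
Here $\Delta_1=0$ and $\|\Delta_2\|=n\|T-T'\|_s\le n\zeta$. If $L$ is the set on which the lists differ, then for $k\ge3$,
$$\Big\|\sum_{j\in L}\psi_j^k\Big\|^2=n^k\sum_{j,l\in L}G_{jl}^k\le n^k\zeta^{2(k-2)}K,$$
and likewise for $\psi'$. As $K\le d$, we get $\sum_kx^k\|\Delta_k\|\le Cd^5\zeta$. The norm $\sum_kx^k\|f_k\|$ is submultiplicative, so for small $c_0$,
$$\sum_kx^k\|Q_k\|\le\varepsilon/8.\tag{5}$$

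Let $\hat F,\hat Q$ be the truncations of $F,Q$ to degrees at most $d$. Since $|F|_n=1$, we have $|\hat F|_n\le2$. Since $\binom Nk\ge(N/d)^k$ for $k\le d$, (3) and (5) give $|\hat Q|_N\le\varepsilon/8$. By Lemma 6 and (3),
$$|\hat F\hat Q|_n\le2|\hat F\hat Q|_{n+N}\le2|\hat F|_n|\hat Q|_N\le\varepsilon/2 .$$

The elements $F'-F$ and $\hat F\hat Q$ agree in degrees at most $d$. The higher degrees of $F'-F$ contribute at most $\varepsilon/4$ to $|\cdot|_n$. For $a,b\le d$ we have $\binom na/\binom n{a+b}\le(4d/n)^b\le(x/2)^{2b}$ and $\beta_a\le2^b\beta_{a+b}$. So the higher degrees of $\hat F\hat Q$ contribute at most
$$\sum_{\substack{a,b\le d\\a+b>d}}\binom n{a+b}^{-1/2}\|F_a\|\|Q_b\|\le\sum_bx^b\|Q_b\|\sum_{k>d}\beta_k\le\varepsilon/8 .$$
Altogether $|F'-F|_n\le\varepsilon$. ∎

### A.4 Constructing the strata

The first lemma adapts the expander partition of [14].

**Lemma 9.** *Suppose that $\tau_0(\mathcal P)\le K$ for an integer $K$. Every list from $\mathcal P$ splits into at most $4K$ sublists that are $(K,\gamma)$-regular, with $\gamma=(8K)^{-4}/50$.*

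*Proof.* Write $w(S,S')=\sum_{j\in S,l\in S'}A_{jl}$, $u(S)=w(S,S)/|S|$ and $\theta=1/(8K)$. Call a family of $\ell$ disjoint nonempty sets *admissible* if each has $u\ge1-(\ell-1)\theta$.

The family $\{[n]\}$ is admissible. Disjoint sets satisfy $\sum u^2\le K$, so no family of size $4K+1$ is. Choose $\ell\le4K$ such that some family of size $\ell$ is admissible and none of size $\ell+1$ is. Among the former, let $C_1,\dots,C_\ell$ maximize $\sum_iu(C_i)$.

Split $C_i$ into nonempty sets $S,S'$. By maximality, $u(S),u(S')\le u(C_i)$. By the choice of $\ell$, one of them is below $u(C_i)-\theta$. Hence
$$2w(S,S')=|C_i|u(C_i)-|S|u(S)-|S'|u(S')\ge\theta\min(|S|,|S'|).\tag{6}$$
The choice of $\ell$ also gives $w(S,S^c)\ge\ell\theta|S|$ for every $S$ disjoint from all the $C_i$.

Choose a partition into sets $V_i\supseteq C_i$ with the least total weight between parts. Moving a set $S\subseteq V_i\setminus C_i$ to another part cannot reduce this weight. Therefore
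$$w(S,V_i\setminus S)\ge w(S,S^c)/\ell\ge\theta|S|.\tag{7}$$

Now let $S\subseteq V_i$ and $\omega=w(S,V_i\setminus S)$. Replacing $S$ by $V_i\setminus S$ if necessary, assume $|S\cap C_i|\le|C_i|/2$. Then (6) gives $|S\cap C_i|\le2\omega/\theta$, and (7) gives $\theta|S\setminus C_i|\le\omega+|S\cap C_i|$. So $|S|\le5\omega/\theta^2$.

The overlap matrix of the sublist $V_i$ dominates the restriction of $A$ entrywise. Its conductance is therefore at least $\theta^2/5$. Cheeger's inequality [15] bounds the spectral gap below by half the squared conductance. ∎

The second lemma uses Maurey's sampling argument, modified to preserve the sum exactly and keep the densities nonnegative. All sums in it range over $j\in L$ unless indicated otherwise.

**Lemma 10.** *Let $\|A\|_{\rm HS}^2\le K$ and $1/n\le\alpha\le1/4$. Let $L\subseteq[n]$ have $|L|\ge n/2$, with $\|p_j\|_s^2\le\alpha$ on $L$. Suppose that $0\le q_j\le p_j$, $\kappa\ge1$ and $0<\delta\le1/20$ satisfy*
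$$\sum\|q_j\|_s^2\le\kappa,\qquad\Big\|\sum(p_j^{\otimes2}-q_j^{\otimes2})\Big\|_s\le\delta,\qquad\kappa\alpha\log(1/\alpha)\le\delta^2 .\tag{8}$$
*Then there are probability densities $(p'_j)_{j\in L}$, with at most $C\kappa/\alpha$ distinct values, such that*
$$\sum p'_j=\sum p_j,\qquad\Big\|\sum(p_j^{\otimes2}-p_j'^{\,\otimes2})\Big\|_s\le CK\delta,\qquad\|p'_j\|_s\le CK\delta .$$

*Proof. Sampling.* Put $c_j=\lceil\alpha/(\|q_j\|_s^2+1/n)\rceil$. Then
$$c_j\|q_j\|_s^2\le2\alpha,\qquad c_j\le2\alpha n,\qquad\sum1/c_j\le2\kappa/\alpha .$$
Let $\xi_j$ be independent Bernoulli variables with means $(1-10\delta)/c_j$. By the Markov and Chebyshev inequalities, each of the following holds with probability at least $7/8$:
$$\sum\xi_j\le\frac{16\kappa}\alpha,\qquad\sum\xi_jc_j\le|L|-\delta n,\qquad\Big\|\sum(\xi_jc_j-1)q_j^{\otimes2}\Big\|_s\le C\sqrt K\delta.\tag{9}$$
For the second, the variance is at most $2\alpha n^2$. For the third, the mean has norm at most $10\delta\sqrt K$ and the variance is at most $2\alpha\kappa$.

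*Trimming.* Divide $[0,\infty)$ into the intervals $[0,\alpha],(\alpha,2\alpha],(2\alpha,4\alpha],\dots$, stopping once $1$ is covered, and a final half-line. Fix a point $y$ and one of these intervals $I$. Put
$$x_j=c_jq_j(y),\quad J=\{j:x_j\in I\},\quad b=\sum_{j\in J}q_j(y),\quad\hat b=\sum_{j\in J}\xi_jx_j .$$
For $j\in J$, let $\hat q_j(y)=q_j(y)\min(1,b/\hat b)$, with no change if $\hat b=0$. Then $\sum\xi_jc_j\hat q_j\le\sum q_j$ everywhere.

Let $E=\sum\xi_jc_j(q_j-\hat q_j)\otimes q_j$, and let $E_I(y,\cdot)$ be the part of $E(y,\cdot)$ with $j\in J$. By Cauchy–Schwarz,
$$\|E_I(y,\cdot)\|_s^2\le\frac{(\hat b-b)_+^2}{\hat b}\sum_{j\in J}\xi_jx_j\|q_j\|_s^2 .$$

Given $\xi_j=1$, the variable $\hat b-x_j$ has mean at most $b$ and, for bounded $I$, variance at most $b\sup I$. Whenever the fraction is nonzero, $\hat b\ge\max(x_j,b)$. So its conditional mean is at most $2x_j+2\sup I\le6x_j+2\alpha$. For the half-line, the fraction is at most $\hat b$, whose conditional mean is at most $x_j+1\le2x_j$. Therefore
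$$\sum_I\mathbb E\|E_I\|_s^2\le\sum\|q_j\|_s^2\int q_j(6c_jq_j+2\alpha)\,ds\le14\alpha\kappa .$$

There are at most $C\log(1/\alpha)$ intervals, so $\mathbb E\|E\|_s^2\le C\delta^2$. Fix an outcome satisfying (9) and $\|E\|_s\le C\delta$. Pointwise, $\sum\xi_jc_j(q_j^{\otimes2}-\hat q_j^{\otimes2})$ lies between $0$ and $E+E^\top$.

*Completion.* Form a list $(r_j)_{j\in L}$ from $c_j$ copies of each selected $\hat q_j$, padded with zeros. There are at least $\delta n$ zeros, and $\Delta=\sum(p_j^{\otimes2}-r_j^{\otimes2})$ has $\|\Delta\|_s\le C\sqrt K\delta$. Put
$$a_j=1-\int r_j\,ds,\quad u=\sum(p_j-r_j),\quad v=\sum a_jr_j,\quad U=\int u\,ds=\sum a_j\ge\delta n .$$
The functions $u$ and $v$ are nonnegative, and $u+v=\Delta1$. So both have norm at most $C\sqrt{Kn}\,\delta$.

Define $p'_j=r_j+a_ju/U$. These are probability densities with the required sum and number of values. Moreover,
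$$\Big\|\sum(p_j'^{\,\otimes2}-r_j^{\otimes2})\Big\|_s\le\frac{2\|u\|_s\|v\|_s+\|u\|_s^2}U\le CK\delta,$$
and $\|p'_j\|_s\le\sqrt\alpha+C\sqrt{K/n}\le CK\delta$. ∎

### A.5 Proofs of Theorem 3 and Proposition 5

**Domination.** Assume (i), and fix an integer $K\ge\tau_0(\mathcal P)$. We claim that for each $\beta>0$ there is a finite measure $R$ with $(P-R)_+(\mathcal Y)\le\beta$ for all $P\in\mathcal P$.

If not, we can successively choose $P_k\in\mathcal P$ and sets $E_k$ with $P_k(E_k)>\beta$ and $\sum_{i<k}P_i(E_k)\le2^{-k}$. Take the list with $2^{t-k}$ copies of $P_k$ for each $k\le t$. Then $s(E_k)\le3\cdot2^{t-k}$. By Cauchy–Schwarz, every entry in the $k$th diagonal block of $A$ is at least $\beta^2/(3\cdot2^{t-k})$. Hence $K\ge t\beta^4/9$ for every $t$, a contradiction.

For any list from $\mathcal P$, put $q_j=d(P_j\wedge R)/ds$ and $e_j=p_j-q_j$. Then
$$\sum_j\|q_j\|_s^2\le\int\max_jq_j\,ds\le R(\mathcal Y).$$
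For any $L$, the kernel $\Delta=\sum_{j\in L}(p_j^{\otimes2}-q_j^{\otimes2})$ is nonnegative. It is dominated pointwise both by $T$ and by $\sum_j(e_j\otimes p_j+p_j\otimes e_j)$.

The kernel $\sum_je_j^{\otimes2}$ has row integrals at most $\beta$, and so operator norm at most $\beta$. Since $\|T\|_{\rm op}=1$, it follows that $\|\Delta\|_{\rm op}\le2\sqrt\beta$. Expanding $T$ in its eigenfunctions gives
$$\|\Delta\|_s^2\le\langle\Delta,T\rangle\le2r\sqrt\beta+\sqrt{\tau_r}\,\|\Delta\|_s .$$
Given $\delta$, choose $r$ large and then $\beta$ small. The first two conditions of (8) then hold for every list and every $L$, with a single finite $\kappa$.

**(i) implies (ii).** Split the list by Lemma 9. Its shuffle is obtained by randomly interleaving independent shuffles of the sublists. So it suffices to approximate each sublist within $\varepsilon/(4K)$.

Put $\zeta=\zeta(4K,\gamma/2,\varepsilon/(4K))$ and $\delta=c\zeta/K$. Choose $\kappa$ as above, and then $\alpha$ satisfying (8). In a sublist of length $n$, at most $h=K/\alpha^2$ indices have $A_{jj}>\alpha$.

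If $n\le2h$, keep the sublist. Otherwise keep those indices, and apply Lemma 10 to the rest. The new list has $\|T-T'\|_s\le\zeta\le\gamma/2$, so it is $(4K,\gamma/2)$-regular by Weyl's inequality. Proposition 8 gives the required accuracy. The total number of strata is at most $4K(2h+C\kappa/\alpha)$.

**(i) implies (iii).** The domination claim shows that $\mathcal P$ is dominated by a finite measure, and hence separable in total variation. For each $n$, choose approximants from (ii) for a countable dense set of lists. Given $\mathbb M_{\mathbf H_n}$, use the first approximant within $2\varepsilon$ of the conditional law of $\mathbf Y_n$. This choice is measurable, and averaging gives (iii).

**Proposition 5(i).** Take $K=\lceil\kappa\rceil$, $q_j=p_j$ and $h=\kappa/\alpha$ in the argument above. Then $1/\delta\le\kappa^C\varepsilon^{-1}\log^5(2/\varepsilon)$, and we may take $1/\alpha=C\kappa\delta^{-2}\log(\kappa/\delta)$. This gives the stated bound.

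**(ii) implies (i).** Fix a list from $\mathcal P$. Let $\varphi=(\varphi_k)_{k\ge2}$ be eigenfunctions of $T$ for the nonzero $\lambda_k$, centered and orthonormal in $L^2(\bar P)$. They lie in the span of the $p_j$, so we may take them bounded on $\mathcal Y$. Put
$$\Lambda=\operatorname{diag}(\lambda_k),\qquad V=n^{-1/2}\sum_i\varphi(Y_i),\qquad\Gamma=n^{-1}\sum_i\varphi(Y_i)\varphi(Y_i)^\top .$$
Repeat the list, so that $n\to\infty$. Under its shuffle, $V\Rightarrow\mathcal N(0,I-\Lambda)$ and $\Gamma=I+O_P(n^{-1/2})$.

Now take any sequence of $m$-stratified laws. Let $N_n$ be the span of the means of $\varphi$ in the strata, and let $\Pi_n$ project onto $N_n^\perp$. Along a subsequence, $\Pi_n\to\Pi$, the matrix $\Gamma$ converges in probability to a constant $\Gamma_0$, and
$$\Pi_nV\Rightarrow\mathcal N(0,\Pi\Gamma_0\Pi).\tag{10}$$

If $\Gamma_0\ne I$, the distance to the shuffle tends to one. Otherwise its limit inferior is at least the distance between $\mathcal N(0,\Pi)$ and $\mathcal N(0,\Pi-\Pi\Lambda\Pi)$. By [4], the distance between $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$ is at least $\min(1,\|\Sigma-I\|_{\rm HS})/100$. Interlacing gives $\|\Pi\Lambda\Pi\|_{\rm HS}^2\ge\sum_{k>m+1}\lambda_k^2$. Thus (ii) requires
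$$\varepsilon\ge\min\big(1,\sqrt{\tau_{m+1}(\mathcal P)}\big)/100,\tag{11}$$
which gives (i).

**Proposition 5(ii).** Let $q=2m+2$, $\lambda=\min(1,(\kappa-1)/q)$, and $P_h=(1-\lambda)\delta_0+\lambda\delta_h$ for $h\in[q]$. The first bound in Section 1 gives $\kappa(\mathcal P)\le\kappa$. The list containing each $P_h$ once has $\lambda_2=\dots=\lambda_q=\lambda$. So $\tau_{m+1}\ge(m+1)\lambda^2$, and (11) gives the claim.

**(iii) implies (i).** For mixtures we need a test that does not depend on the strata. If (i) fails, there is an $a\in(0,1)$ with $\tau_r>a^2$ for every $r$. Fix $m$, and choose a list with $\sum_{k>r}\lambda_k^2\ge a^2$.

Let $w_k$ be proportional to $\min(\lambda_k,\lambda_r)$ for $k\ge2$, with $\sum_kw_k^2=1$. Then $aw_k\le\lambda_k$ and $w_k\le(r-1)^{-1/2}$. With $W=\operatorname{diag}(w_k)$, consider the event
$$\mathcal E_n=\{\|\Gamma-I\|\le n^{-1/4},\ V^\top WV\le\operatorname{tr}W\}.$$

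Let $g$ be a standard real Gaussian vector. Under the repeated shuffle, the limit inferior of the probability of $\mathcal E_n$ is at least
$$\mathbb P\Big[\sum_kw_k(1-aw_k)g_k^2<\operatorname{tr}W\Big].\tag{12}$$

For stratified laws, only subsequences with $\Gamma_0=I$ matter. Let $\Pi'_n$ project onto $(W^{1/2}N_n)^\perp$, and pass to a subsequence with $\Pi'_n\to\Pi'$. Then
$$V^\top WV\ge|\Pi'_nW^{1/2}V|^2=|\Pi'_nW^{1/2}\Pi_nV|^2\Rightarrow|\Pi'W^{1/2}g|^2$$
by (10). By interlacing, the limit superior of the probability of $\mathcal E_n$ is at most
$$\mathbb P\Big[\sum_{k>m+1}w_kg_k^2\le\operatorname{tr}W\Big].\tag{13}$$
This holds for every sequence of $m$-stratified laws, and hence also for mixtures.

As $r\to\infty$, the central limit theorem shows that (13) tends to $1/2$, while (12) tends to $\mathbb P[\mathcal N(0,2)<a]>1/2$. The difference does not depend on $m$. Every shuffle from $\mathcal P$ is the output law of an exchangeable sequence, so (iii) fails. ∎

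### A.6 Proof of Theorem 4

The proof uses rejection sampling with shared noise, as in [10, 16]. The main task is to compute the acceptance probability from boundedly many signs. Related limit descriptions of symmetric statistics and permanents appear in [7, 12].

Fix $\delta>0$. Below, "bounded" means bounded in terms of $\delta$, $D$ and the law of $(X_1,\tilde X_1)$.

Let $\mu$ be the law of $X_1$, and let $k(x,\tilde x)$ be the density in (a). Let $Z$ be the empirical measure of the pairs $(\tilde X_i,H_i)$, with atoms $(\tilde x_j,h_j)$. Put $k_j=k(\cdot,\tilde x_j)$ and $\bar k=n^{-1}\sum_jk_j$.

Given $Z$, the pairs $W_i=(X_i,Y_i)$ form the shuffle of the measures $(k_j\mu)\otimes P_{h_j}$. We use the notation $A,G,\bar P,\psi_j,F$ for this list.

Define a proposal law $\mathsf Q$ as follows. Draw $Z$ from its marginal law, independently of $\mathbf X_n$, and then draw $Y_i\sim\bar P(\cdot\mid X_i)$ independently. The true law of $(Z,\mathbf X_n,\mathbf Y_n)$ has $\mathsf Q$-density
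$$\mathcal L=\mathcal L_1\cdot\mathsf U_nF(W_1,\dots,W_n),\qquad\mathcal L_1=\prod_i\bar k(X_i).$$

**Step 1: the list is usually regular.** Let $A^X$ be the overlap matrix of the measures $k_j\mu$. For $P,P'\in\mathcal P$ and any finite mixture $P''$ from $\mathcal P$, condition (1) and Hölder's inequality give
$$D^{-1}\le\Big(\int\sqrt{dP\,dP'}\Big)^2\le\int\frac{dP\,dP'}{dP''}\le D .$$
Applying this at each $x$ yields $A^X/D\le A\le DA^X$ entrywise. Hence the traces and the spectral gaps of the two matrices agree within a factor $D$.

The operator $\mathbb E(k_1-1)^{\otimes2}$ on $L^2(\mu)$ is trace class. Its norm is the squared maximal correlation $\rho^2<1$. Fix $\theta\in(\rho^2,1)$ and let $N=\{x:\bar k(x)<\theta\}$.

For each $x$, the quantity $n\,\mathbb P[\bar k(x)<\theta]$ tends to zero, because averages of nonnegative i.i.d. variables have exponentially small lower tails. It is also at most $\operatorname{Var}k_1(x)/(1-\theta)^2$. By dominated convergence, $\mathbb E[n\mu(N)]\to0$.

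The matrix $(A^X_{jl}-1/n)$ is the Gram matrix of the functions $(k_j-\bar k)/\sqrt{n\bar k}$ in $L^2(\mu)$. The contribution of $N$ has trace at most $n\mu(N)$. The remainder has trace and operator norm at most $1/\theta$ times those of $n^{-1}\sum_j(k_j-1)^{\otimes2}$. This average converges in trace norm by the law of large numbers.

Also, $\mathbb E[n\|\bar k-1\|_{L^2(\mu)}^2]$ is finite and independent of $n$. So there are bounded $K$ and $1/\gamma$ such that, with probability at least $1-\delta$,

- $n\|\bar k-1\|_{L^2(\mu)}^2\le K$ and $\operatorname{tr}A\le K$;
- either $n\le K$ or the list is $(K,\gamma)$-regular.

Call such a value of $Z$ *good*.

**Step 2: the density is nearly a function of boundedly many signs.** Fix a good $Z$. By Lemma 7, or trivially if $n\le K$, the function $\mathsf U_nF$ has bounded norm in $L^2(\bar P^{\otimes n})$. Its truncation to degree $d$ converges in that norm as $d\to\infty$, uniformly in $n$ and $Z$.

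Let $\varphi_1,\dots,\varphi_r$ be the leading centered eigenfunctions of $T$, orthonormal in $L^2(\bar P)$. Use fewer if the rank is smaller. Let $\psi'_j$ be the projection of $\psi_j$ onto their span, with corresponding $G'$ and $F'$. Then $\|G-G'\|_{\rm HS}\le K/\sqrt r$.

For $l\ge2$, the normalized power sums $\sigma_l=n^{-l/2}\sum_j\psi_j^l$ satisfy $\|\sigma_l\|^2\le K$ and
$$\|\sigma_l-\sigma'_l\|^2=\sum_{i,j}(G_{ij}^l-G_{ij}'^{\,l})\le2lK^{3/2}/\sqrt r .$$
The equality holds because $\sigma'_l$ is an orthogonal projection of $\sigma_l$. By Newton's identities, $n^{-l/2}F_l$ is a fixed polynomial in $\sigma_2,\dots,\sigma_l$, and likewise for $F'$. Since $\binom nl\ge(n/l)^l$, the function $\mathsf U_nF'_{\le d}$ approximates $\mathsf U_nF$ in $L^2$ to any prescribed accuracy, with $d$ and $r$ independent of $n$ and $Z$.

By inclusion–exclusion over coincident indices, $\mathsf U_nF'_{\le d}$ is a polynomial of bounded degree, with bounded coefficients, in the sums
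$$V_a=n^{-|a|/2}\sum_i\varphi(W_i)^a,\qquad a\in\mathbb N_0^r,\quad1\le|a|\le d .$$
These sums are uniformly tight under $\bar P^{\otimes n}$. Those with $|a|=1$ are centered with variance one. The others satisfy $|V_a|\le(n^{-1}\sum_i|\varphi(W_i)|^2)^{|a|/2}$.

Choose a bounded $M_1$ such that clipping $\mathsf U_nF$ to $[0,M_1]$ costs at most $\delta/2$ in $L^1$. Then choose $d$ and $r$, round each $V_a$ to a sufficiently wide and fine finite grid, and clip the polynomial. This gives a function $\hat R\in[0,M_1]$ within $\delta$ of $\mathsf U_nF$ in $L^1(\bar P^{\otimes n})$. Each rounded value is determined by boundedly many signs of sums.

Next, $\mathbb E_{\mathsf Q}[\mathcal L_1^2\mid Z]\le e^K$. So $\mathcal L_1$ is within $\delta/M_1$ in $L^1$ of a bounded nonnegative step function $\hat{\mathcal L}_1$ of $\sum_i\log\bar k(X_i)$, with boundedly many steps. Here $\log0$ can be replaced by a sufficiently negative number.

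Set $\hat{\mathcal L}=\hat{\mathcal L}_1\hat R$ for good $Z$, and $\hat{\mathcal L}=0$ otherwise. All choices can be made measurably in $Z$, since the eigenfunctions come from diagonalizing a finite matrix. Given $Z$, weighting $\mathsf Q$ by $\mathcal L_1$ gives $\bar P^{\otimes n}$. Therefore
$$\mathbb E_{\mathsf Q}|\mathcal L-\hat{\mathcal L}|\le3\delta,\qquad0\le\hat{\mathcal L}\le M,$$
for a bounded $M\ge1$.

**Step 3: selection.** Given $\mathbf X_n$, draw $t$ independent proposals from $\mathsf Q(\cdot\mid\mathbf X_n)$. Accept each with probability $\hat{\mathcal L}/M$. Output the first accepted proposal, or the first proposal if none is accepted.

The input has the same law under $\mathsf Q$ as under the true distribution, so $\mathbb E_{\mathsf Q}[\mathcal L\mid\mathbf X_n]=1$. Hence $p=\mathbb E_{\mathsf Q}[\hat{\mathcal L}\mid\mathbf X_n]$ is at least $1/2$, except with probability $6\delta$.

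An accepted proposal has conditional density $\hat{\mathcal L}/p$. Its law is within $\mathbb E_{\mathsf Q}[|\mathcal L-\hat{\mathcal L}|\mid\mathbf X_n]$ of the true conditional law. The total error is thus at most $9\delta+(1-1/(2M))^t$. This is at most $\varepsilon$ for $\delta=\varepsilon/10$ and a bounded $t$.

It remains to identify the form (2). By noise outsourcing, the $t$ copies of $Z$ and the uniform variables used for acceptance are functions of $\eta$. The $t$ proposed values of $Y_i$ are functions of $(\eta,\eta_i,X_i)$. Let $B$ collect the signs from Step 2 for all $t$ proposals. Its length is bounded, and the selected index is a function of $(\eta,B)$. Let $f$ return the $H$-marginal of the selected $Z$, and let $g$ return the selected value of $Y_i$. ∎
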